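# A Finite Optimality Condition for Generalized Moment Problems: a Primal-Dual System without Spurious Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, He, Jiang and Wang characterize the optimal solutions of a generalized moment problem by a square system of equations together with infinitely many dual inequalities. Their theorem assumes strong duality, and the system can be written down only after the structure of the optimal support has been found. We show that the equations alone can have exponentially many non-optimal solutions, and we replace them by a square system that has none. The new system covers all piecewise Chebyshev data, including any combination of power, logarithmic and exponential moments, discontinuous objectives and unbounded supports. Its form is fixed in advance, and every solution is dual feasible. It has a parameter $\tau\ge0$. At $\tau=0$ it is a necessary and sufficient optimality condition. For $\tau>0$ and strictly feasible data it has exactly one solution, with a nonsingular Jacobian and a duality gap equal to a known multiple of $\tau$. Newton continuation reaches this solution from every interior starting point. We also give a finite optimality condition that does not require strong duality.

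## 1. Introduction

A generalized moment problem asks for the largest value of $\mathbb E[g(X)]$ that is compatible with prescribed values of $\mathbb E[h_1(X)],\dots,\mathbb E[h_n(X)]$. The question goes back to Chebyshev and Markov, and it is the inner problem of many distributionally robust models (Scarf 1958, Das et al. 2021). For piecewise polynomial data it is equivalent to a semidefinite program (Bertsimas and Popescu 2005). That reformulation does not cover logarithmic or exponential moments, or irrational powers.

For such data, Guo et al. (2022) proposed an optimality condition that combines moment, slackness and tangent equations into a square nonlinear system. Three difficulties remain. The number and location of the atoms must be found before the system can be stated. A solution must then be checked against one dual inequality for every point of the sample space. Finally, nothing guarantees that the system is regular or that an iterative method will solve it. Guo et al. settle these points by hand in three problems with at most three moments.

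### 1.1. Our Contributions

We strengthen Theorem 1 of Guo et al. (2022) so that these difficulties disappear for all piecewise Chebyshev problems, with any number of moments.

1. We give a square system whose form does not depend on the optimal support. Apart from ordering and sign restrictions on the unknowns, it contains no inequality. Its solutions at $\tau=0$ characterize the optimal primal-dual pairs (Theorem 1, parts i and ii).
2. For $\tau>0$ the system is solvable exactly when the data are strictly feasible, and its solution is then unique and regular (part iii). In fact the system defines a diffeomorphism onto a convex set. This yields a continuation method that needs no initial guess.
3. We remove the assumption of strong duality (Theorem 2). The resulting condition is valid for arbitrary measurable data and is finite for piecewise Chebyshev data.

The idea is to impose tangency on two summands of the dual function rather than on the function itself. The summands touch zero at alternate points of one node sequence, and the same nodes carry the primal distribution. This coupling makes the system square and leads to a monotonicity identity (Lemma 4), from which uniqueness follows.

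### 1.2. Related Literature

The closest earlier result is due to Karlin (1963). A positive element of a Chebyshev space is, in a unique way, the sum of two nonnegative elements with maximal interlacing zero sets. See di Dio (2024) for an exposition, and Charles et al. (2019) and Bender et al. (2025) for its computation in the polynomial case. Our splitting of the dual function is Karlin's. On the primal side, our two classes of nodes carry the principal representations of Markov and Krein for a subspace of codimension one (Karlin and Studden 1966). To our knowledge, the coupling of the two constructions, and the uniqueness and regularity of the coupled system, are new.

Continuation methods for principal representations are given by Ma et al. (1996) and Huybrechs (2017). They solve the moment problem when the $h_i$ form a Chebyshev system on one interval both with and without $g$. We require neither property globally. Faybusovich (2002) computed self-concordant barriers for Chebyshev cones in terms of Pfaffians of integrals. Our system uses only point evaluations, but we prove no iteration bound of the kind that self-concordance provides. The parameter $\tau$ and the covering argument follow the theory of central paths (see, e.g., Monteiro and Pang 1996).

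Among recent works, Kleer et al. (2024) obtain two-point solutions under a mean and one convex moment. Halaseh et al. (2026) study dual attainment, and Henrion et al. (2026) study extreme feasible measures. Tian and Zeng (2026) generate atoms through a search over the sample space.

### 1.3. Outline and Notations

Section 2 states the system and the main theorem, which is proved in Section 3. Section 4 removes strong duality, and Section 5 gives an application. The propositions and the first two lemmas are proved in the appendix.

Vectors are written in boldface. Intervals may be unbounded, and $[a,b]$ is understood in the extended real line. Zeros are always counted with multiplicity.

## 2. A Finite Optimality Condition for the Generalized Moment Problem

### 2.1. The Generalized Moment Problem and the Tangent Condition

Let $\Omega\subseteq\mathbb R$ be a Borel set. Let $g$ and $\mathbf h=(h_0,\dots,h_n)$ be real measurable functions on $\Omega$, with $h_0=m_0=1$. We consider

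$$Z_P=\sup\{\mathbb E_F[g]:\ \mathbb E_F[\mathbf h]=\mathbf m\},\tag{GMP}$$

$$Z_D=\inf\{\mathbf z\cdot\mathbf m:\ H(x;\mathbf z):=\mathbf z\cdot\mathbf h(x)-g(x)\ge0\ \text{ for all }x\in\Omega\},\tag{DGMP}$$

where $F$ ranges over the distributions on $\Omega$ under which the data are integrable. Let $\mathcal M$ be the interior of the convex cone generated by $\mathbf h(\Omega)$. We use two classical facts.

**(F1)** Every such $F$ can be replaced by a finitely supported distribution with the same expectations of $\mathbf h$ and $g$ (Richter 1957).

**(F2)** If $\mathbf m$ lies in the relative interior of the cone generated by $\mathbf h(\Omega)$ and $Z_P<\infty$, then $Z_P=Z_D$ and the dual optimum is attained (Isii 1962, Kemperman 1968).

Theorem 1 of Guo et al. (2022) assumes $Z_P=Z_D$. It states that a distribution with atoms $x_j$ and masses $p_j>0$ and a vector $\mathbf z$ are optimal if and only if $H(\cdot;\mathbf z)\ge0$ on $\Omega$ and

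$$\sum_jp_j\mathbf h(x_j)=\mathbf m,\qquad H(x_j;\mathbf z)=0,\qquad H'(x_j;\mathbf z)=0.\tag{1}$$

The last equation is imposed at the interior atoms where $H$ is differentiable. The inequality on $\Omega$ cannot be dropped, or replaced by a local test.

**Proposition 1.** *Let $n\ge1$, $\Omega=[0,1]$ and $h_i(x)=x^i$. There are $\mathbf m\in\mathcal M$ and a polynomial $g$ of degree $4n+4$ for which (1) has $2^{n+1}$ solutions with all $p_j>0$ and all $H''(x_j;\mathbf z)>0$, only one of which gives an optimal distribution.*

### 2.2. Piecewise Chebyshev Data

An $(N+1)$-dimensional space of $C^\infty$ functions on an open interval is an *extended Chebyshev (EC) space* if each nonzero member has at most $N$ zeros.

**Assumption 1.** *The set $\Omega$ is a disjoint union of finitely many points and open intervals. On each interval $J$, the functions $g,h_0,\dots,h_n$ belong to an EC space $V_J$ of dimension at least two.*

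Nothing is assumed at the ends of the intervals, so jumps, kinks and singularities are allowed.

**Proposition 2.** *Assumption 1 holds, with $\dim V_J\le n+2$, whenever $\Omega$, $g$ and $\mathbf h$ are definable in the structure $\mathbb R_{\mathrm{an},\exp}$. This includes all data on a finite union of intervals that are built from polynomials by arithmetic operations, $\exp$, $\log$, real powers, $\max$, $\min$ and indicators of intervals.*

Some structural assumption is unavoidable. If $\mathbf m\in\mathcal M$, every point of $\Omega$ is an atom of some feasible distribution. A tall, narrow, smooth bump added to $g$ can therefore destroy optimality without being seen at any finite set of test points.

We call $J=(a,b)$, with $\dim V_J=N+1$, *normalized* if there are positive $C^\infty$ functions $w_0,\dots,w_N$ on $J$ such that $w_1,\dots,w_N$ are integrable and

$$V_J=\{f:\ D_Nf\text{ is constant}\},\qquad D_0f=f/w_0,\qquad D_kf=(D_{k-1}f)'/w_k .$$

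**Lemma 1 (Normal form).** *Given an EC space on $(\alpha,\beta)$ and any $\gamma\in(\alpha,\beta)$, the intervals $(\alpha,\gamma)$ and $(\gamma,\beta)$, and all their open subintervals, are normalized.*

After cutting each interval at most once, we may thus suppose that $\Omega$ consists of $L$ normalized intervals and $L_0$ points. We suppress the dependence of $N,a,b,w_k$ on $J$.

For $f\in V_J$ write $\hat f=D_0f$ and $\ell(f)=D_Nf$. The functional $\ell$ plays the role of a leading coefficient. By integrability, every $D_kf$ extends continuously to $[a,b]$. The multiplicity of a zero $t\in[a,b]$ of $f$ is the number of leading terms of $D_0f(t),D_1f(t),\dots$ that vanish. Inside $J$ this is the usual multiplicity.

**Lemma 2 (Functions with prescribed zeros).**

i) *A nonzero $f\in V_J$ has at most $N$ zeros in $[a,b]$, and at most $N-1$ if $\ell(f)=0$.*

ii) *For each list $\Lambda$ of $N$ points of $[a,b]$, repetitions allowed, a unique $\pi_\Lambda\in V_J$ has these zeros and satisfies $\ell(\pi_\Lambda)=1$. It depends continuously on $\Lambda$.*

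iii) *For $t\in[a,b]$ outside $\Lambda$, the sign of $\hat\pi_\Lambda(t)$ is $(-1)^k$, where $k$ is the number of entries of $\Lambda$ that exceed $t$.*

Let $V$ be the space of functions on $\Omega$ whose restriction to each $J$ lies in $V_J$. Put

$$d=\dim V=L_0+\sum_J\dim V_J,\qquad \nu=2L+L_0 .$$

Let $w\in V$ equal $w_0$ on each interval and $1$ at each of the $L_0$ points. The objectives with a strictly feasible dual form the open convex set

$$\mathcal G=\{g\in V:\ \mathbf z\cdot\mathbf h-g\ge\varepsilon w\text{ on }\Omega\text{ for some }\mathbf z\text{ and some }\varepsilon>0\}.$$

### 2.3. The Interlacing System and the Main Result

The unknowns are:

- the vector $\mathbf z$;
- two numbers $p_\xi,s_\xi\ge0$ for each of the $L_0$ points $\xi$;
- for each interval, nodes $a=x_0\le x_1\le\dots\le x_N=b$, weights $p_0,\dots,p_N\ge0$ and two numbers $s_+,s_-\ge0$.

Give node $j$ the sign $\sigma_j=+$ if $N-j$ is even and $\sigma_j=-$ otherwise. Let $\Lambda_\sigma$ list the nodes of sign $\sigma$, taking $x_0$ and $x_N$ once and all others twice. Each of the two lists has $N$ entries. Define

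$$\psi_+=\pi_{\Lambda_-},\qquad \psi_-=-\pi_{\Lambda_+}.$$

By Lemma 2, both functions are nonnegative, and the zeros of $\psi_\sigma$ are exactly the entries of $\Lambda_{-\sigma}$. For quadratics on $(-1,1)$, with $\ell$ the leading coefficient, they are $(x-x_1)^2$ and $1-x^2$.

The weights define a linear functional on $V$,

$$y(f)=\sum_J\sum_{j=0}^Np_j\hat f(x_j)+\sum_\xi p_\xi f(\xi).$$

A node inside $J$ carries the probability $p_j/w_0(x_j)$. A weight at $a$ or $b$ records mass that approaches that end. We say that the unknowns *represent* a finitely supported distribution $F$ if $y(f)=\mathbb E_F[f]$ for all $f\in V$.

For $\tau\ge0$, the *interlacing system* $(\mathrm S_\tau)$ consists of the following equations, for every interval $J$ and every point $\xi$:

$$y(\mathbf h)=\mathbf m,\tag{MomCond}$$

$$H(\cdot;\mathbf z)=s_+\psi_++s_-\psi_-\ \text{ in }V_J,\qquad H(\xi;\mathbf z)=s_\xi,\tag{SplitCond}$$

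$$\sum_{j=0}^N(-1)^{N-j}s_{\sigma_j}p_j\hat f(x_j)=\tau\,\ell(f)\ \text{ for }f\in V_J,\qquad s_\xi p_\xi=\tau.\tag{BalCond}$$

In a basis of $V_J$, the splitting and balance conditions amount to $N+1$ scalar equations each. Hence $(\mathrm S_\tau)$ has $n+1+2d$ equations and equally many unknowns.

**Theorem 1.** *Suppose that Assumption 1 holds.*

i) *Every solution of $(\mathrm S_\tau)$ has $H(\cdot;\mathbf z)\ge0$ on $\Omega$ and $\mathbf z\cdot\mathbf m-y(g)=\nu\tau$. If $\tau=0$, then $\mathbf z$ is dual optimal. If $\tau>0$, the solution represents a feasible distribution $F$, so that*
$$\mathbb E_F[g]\le Z_P\le Z_D\le\mathbf z\cdot\mathbf m=\mathbb E_F[g]+\nu\tau .$$

ii) *A finitely supported distribution $F$ and a vector $\mathbf z$ are optimal with equal values if and only if some solution of $(\mathrm S_0)$ with this $\mathbf z$ represents $F$.*

*Suppose in addition that $h_0,\dots,h_n$ are linearly independent on $\Omega$.*

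iii) *For $\tau>0$, the system $(\mathrm S_\tau)$ has a solution if and only if $(\mathbf m,g)\in\mathcal M\times\mathcal G$. The solution is unique, the Jacobian there is nonsingular, and the solution is a $C^\infty$ function of $(\mathbf m,g,\tau)$.*

iv) *If $(\mathbf m,g)\in\mathcal M\times\mathcal G$ and $\tau_k\downarrow0$, a subsequence of the corresponding solutions converges to a solution of $(\mathrm S_0)$.*

v) *If only $\mathbf m\in\mathcal M$ and $Z_P<\infty$, then $g-\tau w\in\mathcal G$ for all $\tau>0$. Let $F_\tau$ and $\mathbf z_\tau$ be given by $(\mathrm S_\tau)$ for this objective. As $\tau\downarrow0$, we have $\mathbb E_{F_\tau}[g]\to Z_P$, the vectors $\mathbf z_\tau$ stay bounded, and their cluster points are dual optimal.*

Uniqueness cannot extend to $\tau=0$, because the optimal distribution need not be unique (Guo et al. 2022, Lemma 11).

### 2.4. The Resulting Framework

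For distinct nodes, let $\pi_j$ be the function of Lemma 2 that vanishes at all nodes except $x_j$, and put $c_j=1/|\hat\pi_j(x_j)|$. Lemma 3 below shows that for $\tau>0$, (BalCond) determines the weights:

$$p_j=\tau c_j/s_{\sigma_j},\qquad p_\xi=\tau/s_\xi .\tag{2}$$

Let $\mathcal D$ be the open convex set of all $\mathbf v=(\mathbf x,\mathbf s,\mathbf z)$ with distinct nodes on each interval and $\mathbf s>0$. Here $\mathbf x$ collects the free nodes $x_1,\dots,x_{N-1}$. Let $S\in V$ denote the right-hand side of (SplitCond), and define $y$ through (2). The system becomes

$$\Phi_\tau(\mathbf v):=\big(y(\mathbf h),\ \mathbf z\cdot\mathbf h-S\big)=(\mathbf m,g).$$

> **Framework for solving the GMP to accuracy $\epsilon$**
>
> 1. Cut $\Omega$ into points and normalized intervals, and set $\tau=\epsilon/\nu$.
> 2. Choose any $\mathbf v^0\in\mathcal D$ and an integer $T\ge1$. With $\mathbf u(t)=(1-t)\Phi_\tau(\mathbf v^0)+t(\mathbf m,g)$, iterate
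> $$\mathbf v^k=\mathbf v^{k-1}-\Phi_\tau'(\mathbf v^{k-1})^{-1}\big(\Phi_\tau(\mathbf v^{k-1})-\mathbf u(\min\{k/T,1\})\big).$$
> 3. Read off the dual vector and the distribution from the limit (Lemma 3).

**Proposition 3.** *Let $(\mathbf m,g)\in\mathcal M\times\mathcal G$. For every $\mathbf v^0\in\mathcal D$ and all sufficiently large $T$, the iterates stay in $\mathcal D$ and converge quadratically to the solution of $(\mathrm S_\tau)$.*

## 3. Proof of Theorem 1

Equip $V$ with the norm $\|f\|=\sup_\Omega|f|/w$. Let $\mathcal K$ be the closed pointed cone of its nonnegative members, and let $\mathcal K^*$ be the dual cone. Then $\operatorname{int}\mathcal K$ consists of the $f$ with $f\ge\varepsilon w$ for some $\varepsilon>0$. The set $\operatorname{int}\mathcal K^*$ consists of the functionals that are positive on $\mathcal K\setminus\{0\}$.

By the bipolar theorem, $\mathcal K^*$ is the closure of the cone generated by the evaluations at points of $\Omega$. The relative interior of a convex set is unchanged by closure and commutes with linear maps (Rockafellar 1970, Theorems 6.3 and 6.6). For linearly independent $\mathbf h$ we therefore have

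$$\mathcal M=\{y(\mathbf h):y\in\operatorname{int}\mathcal K^*\},\qquad \mathcal G=\operatorname{span}\mathbf h-\operatorname{int}\mathcal K.\tag{3}$$

Lemmas 3 to 6 do not use $h_0=m_0=1$. They allow any finite family $\mathbf h$ in $V$, even the empty one.

### 3.1. Consequences of the Balance Condition

**Lemma 3 (The gap and the weights).**

i) *(BalCond) implies $y(S)=\nu\tau$.*

ii) *For distinct nodes and $f\in V_J$,*
$$\ell(f)=\sum_{j=0}^N(-1)^{N-j}c_j\hat f(x_j).\tag{4}$$

iii) *For $\tau>0$, (BalCond) holds if and only if the nodes on each interval are distinct, $\mathbf s>0$, and (2) holds. In that case $S\in\operatorname{int}\mathcal K$ and $y\in\operatorname{int}\mathcal K^*$, and $y$ is integration against a positive measure on $\Omega$ with $d$ atoms.*

*Proof.* i) Take $f=\psi_\sigma$ in (BalCond). The nodes of sign $-\sigma$ contribute nothing, and $\ell(\psi_\pm)=\pm1$. Hence $s_\sigma\sum_jp_j\hat\psi_\sigma(x_j)=\tau$ for both signs. Summing over the intervals and points gives $y(S)=\nu\tau$.

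ii) We have $f=\sum_j\hat f(x_j)\pi_j/\hat\pi_j(x_j)$, since the difference has $N+1$ zeros. By Lemma 2, $\hat\pi_j(x_j)$ has sign $(-1)^{N-j}$. Applying $\ell$ gives (4).

iii) If two nodes coincide, some $\pi_\Lambda$ vanishes at all nodes, and (BalCond) with $f=\pi_\Lambda$ reads $0=\tau$. So the nodes are distinct. The evaluations $f\mapsto\hat f(x_j)$ then form a basis of the dual of $V_J$. By (4), (BalCond) on $J$ is equivalent to $s_{\sigma_j}p_j=\tau c_j$ for all $j$. This proves the equivalence.

For distinct nodes, $\hat\psi_+$ and $\hat\psi_-$ have no common zero in $[a,b]$, so $S\in\operatorname{int}\mathcal K$. All weights are positive and no nonzero member of $V_J$ vanishes at all nodes, so $y\in\operatorname{int}\mathcal K^*$.

Finally, move $x_0$ and $x_N$ into $J$, keeping them close to $a$ and $b$. Expand the same functional in the new basis of evaluations. By continuity the new weights $p_j'$ are positive. Place the mass $p_j'/w_0(x_j')$ at each new node $x_j'$ and the mass $p_\xi$ at each $\xi$. ∎

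### 3.2. Existence and Uniqueness for $\tau>0$

On $\mathcal D$, the functions $\pi_j$ and $\psi_\pm$ solve nonsingular linear systems with smooth coefficients. Hence $c_j$, $y$, $S$ and $\Phi_\tau$ are smooth. We write $\delta$ for the derivative in a direction $(\delta\mathbf x,\delta\mathbf s,\delta\mathbf z)$.

**Lemma 4 (Strict monotonicity).** *For $\tau>0$, at every point of $\mathcal D$, we have $\delta y(\delta S)<0$ unless $\delta\mathbf x=0$ and $\delta\mathbf s=0$.*

*Proof.* The quantity $\delta y(\delta S)$ is a sum over the points and intervals. A point contributes $-\tau(\delta s_\xi/s_\xi)^2$.

On an interval, put
$$r_\sigma=\tau/s_\sigma,\qquad \omega_\sigma(f)=\sum_{\sigma_j=\sigma}c_j\hat f(x_j).$$
The part of $y$ on this interval is $r_+\omega_++r_-\omega_-$, and (4) says that $\omega_+-\omega_-=\ell$. Since $\omega_{-\rho}(\psi_\rho)=0$ and $\ell(\psi_\pm)=\pm1$, we obtain

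$$\omega_\sigma(\psi_\rho)=1\ \text{ if }\sigma=\rho,\qquad \omega_\sigma(\psi_\rho)=0\ \text{ otherwise}.\tag{5}$$

The functional $\ell$ does not depend on the nodes, so $\delta\omega_+=\delta\omega_-=:\eta$. Thus, for *either* choice of $\sigma$,

$$\eta(f)=\sum_{\sigma_j=\sigma}\big(\delta c_j\,\hat f(x_j)+c_j\hat f'(x_j)\,\delta x_j\big),\tag{6}$$

where the second term is absent for $j=0$ and $j=N$. Choosing $\sigma=-\rho$ gives $\eta(\psi_\rho)=0$. Differentiating (5) then gives $\omega_\sigma(\delta\psi_\rho)=0$ for all $\sigma$ and $\rho$.

At a node of sign $-\rho$ we have $\hat\psi_\rho(x_j)=0$, and also $\hat\psi_\rho'(x_j)=0$ if $0<j<N$. Differentiating these identities gives
$$(\delta\hat\psi_\rho)(x_j)=0,\qquad(\delta\hat\psi_\rho)'(x_j)=-\hat\psi_\rho''(x_j)\,\delta x_j ,$$
the second for $0<j<N$. By (6) with $\sigma=-\rho$,
$$\eta(\delta\psi_\rho)=-\sum_{\sigma_j=-\rho,\ 0<j<N}c_j\hat\psi_\rho''(x_j)(\delta x_j)^2 .$$

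On the interval,
$$\delta y=\sum_\sigma\delta r_\sigma\,\omega_\sigma+(r_++r_-)\eta,\qquad \delta S=\sum_\rho(\delta s_\rho\,\psi_\rho+s_\rho\,\delta\psi_\rho).$$
All mixed terms vanish by the relations above. The contribution of the interval is therefore

$$-\tau\sum_\sigma\Big(\frac{\delta s_\sigma}{s_\sigma}\Big)^2-(r_++r_-)\sum_{j=1}^{N-1}c_j\,s_{-\sigma_j}\,\hat\psi_{-\sigma_j}''(x_j)\,(\delta x_j)^2 .$$

Each second derivative here is positive, because $\hat\psi_{-\sigma_j}$ is nonnegative and its zero at $x_j$ has multiplicity exactly two. ∎

**Lemma 5 (Compactness).** *Let $\mathbf h$ be linearly independent. Consider a sequence of solutions whose data $(\mathbf m_k,g_k,\tau_k)$ converge to $(\mathbf m,g,\tau)\in\mathcal M\times\mathcal G\times[0,\infty)$. Then a subsequence converges, with nodes in $[a,b]$, to a solution for $(\mathbf m,g,\tau)$.*

*Proof.* By (3), choose $\bar y\in\operatorname{int}\mathcal K^*$ with $\bar y(\mathbf h)=\mathbf m$, and $\bar{\mathbf z}$ with $\bar{\mathbf z}\cdot\mathbf h-g\in\operatorname{int}\mathcal K$. The map $y\mapsto y(\mathbf h)$ is onto, so there are $\bar y_k\to\bar y$ with $\bar y_k(\mathbf h)=\mathbf m_k$. Put $H_k=\mathbf z_k\cdot\mathbf h-g_k\in\mathcal K$ and $\bar H_k=\bar{\mathbf z}\cdot\mathbf h-g_k$. For some $\kappa>0$ and all large $k$, we have $\bar H_k\ge\kappa w$ and $\bar y_k(f)\ge\kappa\|f\|$ for $f\in\mathcal K$.

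Since $H_k-\bar H_k\in\operatorname{span}\mathbf h$, we have $(y_k-\bar y_k)(H_k-\bar H_k)=0$. With Lemma 3 this gives
$$\kappa\big(y_k(w)+\|H_k\|\big)\le y_k(\bar H_k)+\bar y_k(H_k)=\nu\tau_k+\bar y_k(\bar H_k).$$
The right-hand side is bounded, and $y_k(w)$ is the sum of all weights. So the weights, $H_k$, $\mathbf z_k$ and the $s_\xi$ are bounded. On each interval $0\le s_\sigma\psi_\sigma\le H_k$, so $s_\sigma=|\ell(s_\sigma\psi_\sigma)|$ is bounded too. The nodes lie in compact sets, and all equations pass to the limit by Lemma 2. ∎

**Lemma 6 (Global inversion).** *If $\mathbf h$ is linearly independent and $\tau>0$, then $\Phi_\tau$ is a diffeomorphism from $\mathcal D$ onto $\mathcal M\times\mathcal G$.*

*Proof.* By Lemma 3 and (3), $\Phi_\tau$ maps $\mathcal D$ into $\mathcal M\times\mathcal G$. The two sets have the same dimension.

A direction in the kernel of $\Phi_\tau'$ has $\delta y(\mathbf h)=0$ and $\delta S=\delta\mathbf z\cdot\mathbf h$, hence $\delta y(\delta S)=0$. Lemma 4 gives $\delta\mathbf x=0$ and $\delta\mathbf s=0$. Then $\delta S=0$, and so $\delta\mathbf z=0$. Thus $\Phi_\tau$ is a local diffeomorphism.

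If $\Phi_\tau(\mathbf v_k)$ converges in $\mathcal M\times\mathcal G$, Lemma 5 provides a subsequence that converges to a solution. By Lemma 3 this limit lies in $\mathcal D$. So $\Phi_\tau$ is proper.

A proper local diffeomorphism between connected manifolds is a covering map. The target is convex, hence simply connected, so the covering has one sheet. ∎

### 3.3. The Boundary Case

Part i of the next lemma is a form of Karlin's theorem. We derive it from Lemma 6 so that singular and infinite ends are covered.

**Lemma 7 (Representations).** *Let $J$ be normalized.*

i) *Every nonnegative $f\in V_J$ equals $s_+\psi_++s_-\psi_-$ for some nodes and some $s_\pm\ge0$.*

ii) *Every finitely supported positive measure on $J$ acts on $V_J$ as $f\mapsto\sum_{j=0}^Np_j\hat f(x_j)$ for some nodes and some $p_j\ge0$.*

*Proof.* Apply Lemma 6 with $\Omega=J$ and $\tau=1$.

For i), take $\mathbf h$ empty and $g=-(f+\varepsilon w_0)$. This splits $f+\varepsilon w_0$. The coefficients $s_\pm$ stay bounded as $\varepsilon\downarrow0$, as in Lemma 5, so we may pass to a limit.

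For ii), let $y_0\in\mathcal K^*$ be the given functional and fix $\bar y\in\operatorname{int}\mathcal K^*$. Take for $\mathbf h$ a basis of $V_J$, with $g=0$ and $\mathbf m=(y_0+\varepsilon\bar y)(\mathbf h)$. This represents $y_0+\varepsilon\bar y$. The weights sum to $(y_0+\varepsilon\bar y)(w_0)$, so we may again pass to a limit. ∎

### 3.4. Completion of the Proof

*Part i.* We have $H=S\ge0$, and Lemma 3 gives $\mathbf z\cdot\mathbf m-y(g)=y(H)=\nu\tau$. Since $y\in\mathcal K^*$, every dual feasible $\mathbf z'$ satisfies $\mathbf z'\cdot\mathbf m\ge y(g)$. So $\mathbf z$ is dual optimal when $\tau=0$. When $\tau>0$, the measure in Lemma 3 has total mass $y(h_0)=1$ and is feasible.

*Part ii.* Sufficiency follows from part i and weak duality. Conversely, let $F$ and $\mathbf z$ be optimal with equal values. Then $H\ge0$, and $H$ vanishes at the atoms of $F$. At each point put $p_\xi=F(\{\xi\})$ and $s_\xi=H(\xi;\mathbf z)$. On an interval where $H\equiv0$, put $s_\pm=0$ and take the nodes and weights from Lemma 7 ii).

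On any other interval, split $H$ by Lemma 7 i), so that $s_++s_->0$. Let $t\in J$ be an atom of $F$, and put $\mu=F(\{t\})w_0(t)$.

- If $s_->0$, then $\psi_-(t)=0$, so $t$ is a node of sign $+$. Give one such node the weight $\mu s_-/(s_++s_-)$.
- If $s_+>0$, then $t$ is a node of sign $-$. Give one such node the weight $\mu s_+/(s_++s_-)$.

All other weights are zero. The weights at $t$ sum to $\mu$, and their total contribution to (BalCond) is zero. We have constructed a solution of $(\mathrm S_0)$ that represents $F$.

*Part iii.* Solvability and uniqueness follow from Lemmas 3 and 6. Near the solution, (4) expresses the residual of (BalCond) on $J$ as an invertible matrix times the vector $(s_{\sigma_j}p_j-\tau c_j)_j$, and this vector vanishes at the solution. A kernel direction of the full Jacobian therefore satisfies the linearization of (2). Its component $(\delta\mathbf x,\delta\mathbf s,\delta\mathbf z)$ then lies in the kernel of $\Phi_\tau'$ and vanishes, so $\delta\mathbf p=0$ as well. The implicit function theorem gives smooth dependence.

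*Part iv* is a case of Lemma 5.

*Part v.* By (F2) the dual is feasible, so $g-\tau w\in\mathcal G$. For every finitely supported feasible $F$, part i gives
$$\mathbb E_F[g]-\tau\mathbb E_F[w]\le\mathbf z_\tau\cdot\mathbf m=\mathbb E_{F_\tau}[g-\tau w]+\nu\tau\le\mathbb E_{F_\tau}[g]+\nu\tau\le Z_P+\nu\tau .$$
By (F1), both $\mathbf z_\tau\cdot\mathbf m$ and $\mathbb E_{F_\tau}[g]$ tend to $Z_P$. Fix $\bar y\in\operatorname{int}\mathcal K^*$ with $\bar y(\mathbf h)=\mathbf m$. Its values on the functions $\mathbf z_\tau\cdot\mathbf h-g+\tau w\in\mathcal K$ are bounded, so $\mathbf z_\tau$ is bounded. Every cluster point is dual feasible with value $Z_P$. ∎

## 4. The Optimality Condition without Strong Duality

### 4.1. Problem Formulation and Main Result

On the boundary of the moment cone, an optimal distribution may have no multiplier. An example is $\Omega=[0,1]$, $\mathbb E[X]=0$ and $g(x)=\sqrt x$. The classical remedy is to pass to a face of the cone (Kemperman 1968, Borwein and Wolkowicz 1981). We combine it with the splitting condition.

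Let the data be arbitrary measurable functions. Fix finitely many disjoint normalized intervals $J\subseteq\Omega$, possibly none, on which the data lie in $V_J$. Let $R$ be the rest of $\Omega$. We say that a function *splits* on $J$ if it has the form in Lemma 7 i).

**Theorem 2.** *A finitely supported feasible distribution $F$ is optimal if and only if there are $r\le n$ and vectors $\mathbf z^0,\dots,\mathbf z^r$ with the following property. Put $G_k=\mathbf z^k\cdot\mathbf h$ for $k<r$ and $G_r=H(\cdot;\mathbf z^r)$. Put $\Omega_0=\Omega$ and $\Omega_{k+1}=\{x\in\Omega_k:G_k(x)=0\}$. Then, for $k=0,\dots,r$:*

i) *$G_k$ vanishes at the atoms of $F$;*

ii) *$G_k$ splits on each interval $J$ contained in $\Omega_k$;*

iii) *$G_k\ge0$ at the remaining points of $\Omega_k$.*

*Each point in iii) belongs to $R$ or is a node of an earlier splitting. Under Assumption 1, with the intervals of Section 2.2, there are at most $d$ such points for each $k$.*

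With no intervals and $r=0$, this is the condition of Guo et al. (2022), whose tangent equations follow from i) and iii).

### 4.2. Proof of Theorem 2

By Lemmas 2 and 7, conditions ii) and iii) together say that $G_k\ge0$ on $\Omega_k$. Suppose that $J\not\subseteq\Omega_k$. Then the first of $G_0,\dots,G_{k-1}$ that is not identically zero on $J$ splits there, and its zeros are among its nodes. This proves the last two assertions.

Suppose that the conditions hold, and let $F'$ be feasible. For $k<r$ we have $\mathbb E_{F'}[G_k]=\mathbf z^k\cdot\mathbf m=\mathbb E_F[G_k]=0$. By induction, $F'$ is carried by $\Omega_r$. Hence $\mathbb E_{F'}[g]\le\mathbf z^r\cdot\mathbf m=\mathbb E_F[g]$.

Conversely, let $F$ be optimal and carried by $\Omega_k$, as it is for $k=0$. Then $\mathbf m$ lies in the cone $C_k$ generated by $\mathbf h(\Omega_k)$. If $\mathbf m$ is not in its relative interior, a supporting hyperplane gives $\mathbf z^k$ with $\mathbf z^k\cdot\mathbf m=0$ such that $G_k$ is nonnegative and not identically zero on $\Omega_k$. Then $F$ is carried by $\Omega_{k+1}$, and $1\le\dim C_{k+1}<\dim C_k$. After $r\le n$ steps, $\mathbf m$ lies in the relative interior of $C_r$. The distribution $F$ is optimal on $\Omega_r$, and (F2) supplies $\mathbf z^r$. ∎

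## 5. Power, Logarithmic, Entropy and Exponential Moments

The three problems solved by Guo et al. (2022) satisfy Assumption 1. We can also impose all the nonstandard types of moments that motivate their paper at once. Let $\Omega=(0,\infty)$, $k\ge1$, $\theta>0$ and
$$\mathbf h(x)=(1,\ x,\ \dots,\ x^k,\ \log x,\ x\log x,\ e^{\theta x}).$$
Let $g$ be piecewise polynomial of degree at most $k$, with $B\ge1$ breakpoints. It need not be continuous or convex. Examples are newsvendor losses with several price tiers and probabilities of finite unions of intervals.

**Corollary 1.** *Let $\mathbf m$ be the moment vector of a distribution with at least $k+4$ points in its support. For every $\epsilon>0$, the system $(\mathrm S_\tau)$ with $\tau=\epsilon/(3B+2)$ has $(2B+3)(k+4)+2B$ equations and exactly one solution. That solution gives a feasible distribution and a dual feasible vector whose values differ by exactly $\epsilon$.*

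*Proof.* Let $f\ne0$ lie in the span of $\mathbf h$. Then $x^2f''(x)=P(x)+cx^2e^{\theta x}$, where $P$ is a polynomial of degree at most $k$. The $(k+1)$st derivative of $x^2e^{\theta x}$ is positive on $\Omega$. By Rolle's theorem, $f''$ is either identically zero or has at most $k+1$ zeros. So $f$ has at most $k+3$ zeros, and the span is an EC space on $\Omega$.

By Lemma 1, the $B+1$ intervals determined by the breakpoints are normalized. Hence $\nu=3B+2$ and $d=(B+1)(k+4)+B$.

By (F1), $\mathbf m$ lies in the cone generated by $\mathbf h(\Omega)$. If it were on the boundary, a nonzero member of the span would vanish on the support of the given distribution, which is impossible. So $\mathbf m\in\mathcal M$.

For large $C$, every member of $V$ is bounded in absolute value by a multiple of $C+e^{\theta x}-\log x$. Applying this to $g+w$ shows that $g\in\mathcal G$. Parts i and iii of Theorem 1 complete the proof. ∎

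## 6. Conclusion

For piecewise Chebyshev data, the generalized moment problem reduces to one square system of fixed form. No analysis of the support precedes it, and no verification of dual feasibility follows it. We have not bounded the number $T$ of continuation steps, and we report no numerical experiments. Our proofs count zeros on a line, so the multivariate case remains open.

## Appendix: Proofs for Section 2

We use the criterion of Pólya (1922): if none of the Wronskians $W(f_0,\dots,f_k)$, $0\le k\le N$, vanishes on an interval, then $f_0,\dots,f_N$ span an EC space there.

### A.1. Proof of Proposition 1

Choose $\xi_0<\dots<\xi_n$ in $(0,1)$, and let $\mathbf m$ be the moment vector of the uniform distribution on these points. The vectors $\mathbf h(\xi_i)$ form a basis, so $\mathbf m\in\mathcal M$. Choose $\xi_i'\in(0,1)$ close to $\xi_i$, with all $2n+2$ points distinct. By continuity, each of the $2^{n+1}$ selections of one point from every pair $\{\xi_i,\xi_i'\}$ represents $\mathbf m$ with positive masses. Put
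$$g_\varepsilon(x)=-\prod_i(x-\xi_i)^2\Big(\prod_i(x-\xi_i')^2+\varepsilon\Big).$$

For $\varepsilon=0$, each selection solves (1) with $\mathbf z=0$ and $H''(x_j;\mathbf z)>0$. The Jacobian of (1) is nonsingular there. Indeed, the linearized slackness equations give $\delta\mathbf z=0$, the tangent equations then give $\delta\mathbf x=0$, and the moment equations give $\delta\mathbf p=0$. So all these solutions persist for small $\varepsilon>0$.

For such $\varepsilon$ we have $g_\varepsilon\le0$, with equality only at the $\xi_i$. The solution supported on the $\xi_i$ is unchanged and has value $0$. Each of the others has an atom near some $\xi_i'$, and hence a negative value. ∎

### A.2. Proof of Proposition 2

By van den Dries and Miller (1994), a definable subset of $\mathbb R$ is a finite union of points and intervals, and a definable function of one variable is analytic outside a finite set. On each interval where all the data are analytic, take a basis $f_0,\dots,f_N$ of their span. If the span consists of constants, first add the function $x$.

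The Wronskian of linearly independent analytic functions is not identically zero. So the zero set of each $W(f_0,\dots,f_k)$ is discrete. It is also definable, hence finite. Cut the interval at these zeros and apply Pólya's criterion. ∎

### A.3. Proof of Lemma 1

Factorizations of this type are known from the theory of disconjugate operators (Granata 1980). We give a direct proof. By reflection and restriction, it suffices to treat $(\gamma,\beta)$. Let $U$ be the given space, with $\dim U=N+1$. We argue by induction on $N$ and choose $w_0\in U$. The case $N=0$ is clear.

Pick $\alpha<t_1<\dots<t_N<\gamma$, and let $U_k=\{f\in U:f(t_i)=0\text{ for }i>k\}$. Then $\dim U_k=k+1$, and $U_k$ is an EC space on $(t_N,\beta)$. Let $w_0$ span $U_0$ and be positive on $(t_N,\beta)$. Its zeros $t_i$ are simple.

For $f\in U$ and small $\varepsilon>0$, both functions $w_0\pm\varepsilon f$ have $N$ zeros in $(\alpha,\gamma)$ and are positive at $\gamma$. They are therefore positive on $[\gamma,\beta)$. So $f/w_0$ is bounded there.

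Choose $f_0=w_0$ and $f_k\in U_k\setminus U_{k-1}$. A zero of $W(f_0,\dots,f_k)$ in $(t_N,\beta)$ would give a nonzero member of $U_k$ with a zero of multiplicity $k+1$ there, which is impossible. Moreover,
$$W(f_0,\dots,f_k)=w_0^{k+1}\,W\big((f_1/w_0)',\dots,(f_k/w_0)'\big).$$
By Pólya's criterion, $U'=\{(f/w_0)':f\in U\}$ is an $N$-dimensional EC space on $(t_N,\beta)$. Each nonzero member of $U'$ has finitely many zeros and a bounded primitive on $(\gamma,\beta)$, so it is integrable there.

The induction hypothesis for $U'$ gives $w_1\in U'$ and $w_2,\dots,w_N$, all integrable on $(\gamma,\beta)$. Then $D_Nf$ is constant for every $f\in U$. The functions with this property form a space of dimension $N+1$, which therefore equals $U$. ∎

### A.4. Proof of Lemma 2

Define the multiplicity of a zero of $D_kf$ through $D_kf,D_{k+1}f,\dots$ in the same way as for $f$. By Rolle's theorem, if $D_kf$ has $r\ge1$ zeros in a closed subinterval of $[a,b]$, then $D_{k+1}f$ has at least $r-1$ zeros in it.

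i) For $f\ne0$, the last $D_kf$ that is not identically zero is a nonzero constant. So $f$ has at most $k$ zeros. Here $k\le N$, and $k<N$ if $\ell(f)=0$.

ii) There are $N+1$ linear conditions on $\pi_\Lambda$. By i), the homogeneous system has only the zero solution, which gives existence and uniqueness.

Let $\Lambda_i\to\Lambda$, and let $f$ be a cluster point of $\pi_{\Lambda_i}/\|\pi_{\Lambda_i}\|$ in any norm on $V_J$. Suppose that $r$ entries of $\Lambda_i$ tend to $t$. For each $k<r$, the function $D_k\pi_{\Lambda_i}$ has a zero in their convex hull. Convergence in $V_J$ implies uniform convergence of every $D_k$ on $[a,b]$, so $D_kf(t)=0$. Thus $f\ne0$ has all the zeros in $\Lambda$, and $\ell(f)\ne0$ by i). Along the subsequence, $\pi_{\Lambda_i}\to f/\ell(f)=\pi_\Lambda$. This proves continuity.

iii) Let $f=\pi_\Lambda$, and let $b$ occur $r$ times in $\Lambda$. By the counting above, $D_kf$ has exactly $N-k$ zeros, so all of them are supplied by Rolle's theorem. In particular, $b$ has multiplicity $(r-k)_+$ for $D_kf$.

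We claim that $D_kf$ has sign $(-1)^{(r-k)_+}$ just to the left of $b$. This holds for $k=N$. Suppose that it holds for $k+1$.

- If $r>k$, then $D_kf(t)=-\int_t^bw_{k+1}D_{k+1}f$, which has the claimed sign.
- If $r\le k$, let $t^*<b$ be the largest zero of $D_kf$. The function $D_{k+1}f$ has no zero to the right of $t^*$, so it is positive there. Hence $D_kf(t)=\int_{t^*}^tw_{k+1}D_{k+1}f>0$ for $t>t^*$.

The case $k=0$ gives the sign of $\hat f$ near $b$. Inside $J$, the function $\hat f$ changes sign exactly at its zeros of odd multiplicity. At the ends, the assertion follows by continuity. ∎

### A.5. Proof of Proposition 3

Since $\mathcal M\ne\emptyset$, the family $\mathbf h$ is linearly independent. The segment $\mathbf u([0,1])$ lies in the convex set $\mathcal M\times\mathcal G$. By Lemma 6, $\mathbf v(t)=\Phi_\tau^{-1}(\mathbf u(t))$ is a smooth compact path in $\mathcal D$ that starts at $\mathbf v^0$, and $\Phi_\tau'$ is invertible along it.

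By compactness and Taylor's formula, there are $\rho,C>0$ with $C\rho\le1/2$ such that the following holds for all $t\in[0,1]$. The closed ball of radius $\rho$ about $\mathbf v(t)$ lies in $\mathcal D$, and a Newton step for the target $\mathbf u(t)$ reduces any error $e\le\rho$ to at most $Ce^2$.

Take $T$ so large that $\|\mathbf v(t)-\mathbf v(t')\|\le\rho/2$ whenever $|t-t'|\le1/T$. By induction, $\|\mathbf v^k-\mathbf v(k/T)\|\le\rho/2$ for all $k\le T$. From then on the target is fixed, and the error converges to zero quadratically. ∎
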